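\documentclass[12pt]{article}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\im}{\operatorname{Im}}

\title{Busy Periods and Total Progeny: Lipschitz Continuity at Every Load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent{\bf Abstract}
Consider a GI/G/1 queue whose interarrival times have a bounded density and finite variance. We show that the law of the number of customers served in a busy period is a Lipschitz function of the service time law, from the Wasserstein distance to the total variation distance. The constant does not depend on the load, and nothing is assumed about the service times. The bounded density is necessary, and finite variance cannot be replaced by any weaker moment condition. We prove a corresponding inequality for the total progeny of two Galton--Watson processes, assuming only that one of the offspring laws charges two consecutive integers. Both inequalities rest on a smoothness bound for random walks which needs no moments.
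\vspace{12pt}

\section{Introduction}

Let $N$ and $N'$ be the total progenies of two Galton--Watson processes, each started from one individual, with offspring distributed as $\nu$ and $\nu'$. If $\E\nu<1$, coupling the two families one individual at a time gives the total variation bound
\begin{equation}\label{eq:old}
d_{TV}(N,N')\leq\frac{d_{TV}(\nu,\nu')}{1-\E\nu}\,.
\end{equation}
Daly and Shneer \cite{daly19} use this inequality to compare an M/G/1 queue with an M/D/1 queue. When the arrival rate is $\lambda<1$ and the service time $S$ has mean 1, they find that the number served in a busy period is within $\lambda^2\Var(S)/(1-\lambda)$ of the Borel distribution with parameter $\lambda$. Their second bound, obtained by Stein's method, has $1-2\lambda$ in its denominator.

The denominator in (\ref{eq:old}) reflects a plausible mechanism: an error in the model is repeated for every customer, and in heavy traffic the mean number of customers is large. In this note we ask whether such errors really accumulate. Given two arbitrary service time laws, does the law of the number served become more sensitive to the difference between them as the load approaches 1?

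We show that it does not, provided that the difference is measured in the Wasserstein distance
\[
d_W(S,S')=\int_{\mathbb{R}}|\Prob(S\leq x)-\Prob(S'\leq x)|\,dx=\min\E|S-S'|\,,
\]
the minimum being over couplings. In a GI/G/1 queue whose interarrival time $A$ has a density bounded by $M$, the numbers $N$ and $N'$ served under service times $S$ and $S'$ satisfy
\begin{equation}\label{eq:main}
d_{TV}(N,N')\leq CM^3\,\E[A^2]\,d_W(S,S')\,.
\end{equation}
Here and throughout, $C$ is an absolute constant which may change from line to line. Either queue may be stable, critical or overloaded, and the service times need have no moments. For branching processes we obtain
\begin{equation}\label{eq:mainGW}
d_{TV}(N,N')\leq \frac{C}{\kappa(\nu)}\,d_W(\nu,\nu')\,,\qquad
\kappa(\nu)=\sum_j\min\{\Prob(\nu=j),\Prob(\nu=j+1)\}\,,
\end{equation}
whenever $\kappa(\nu)>0$, and the factor $1/\kappa(\nu)$ is of the best possible order. Errors can accumulate when $\E[A^2]=\infty$: there is a G/M/1 queue, with a bounded interarrival density and $\E[A^p]<\infty$ for all $p<2$, in which the law of $N$ is not Lipschitz in the mean service time at critical load.

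Quantitative continuity of queues has a long history. The estimates of Zolotarev \cite{zolotarev76} and Borovkov \cite{borovkov77}, for example, concern waiting times. The number served in a busy period is a ladder epoch of a random walk, and Wachtel \cite{wachtel09} describes the tail of this epoch as the drift vanishes, for increments in a stable domain of attraction. Xu \cite{xu26} gives estimates for killed walks which are uniform over arrays of centred increment laws with exponential tails. For the total variation distance between the laws of $N$ and $N'$, the closest work we know of is \cite{daly19}, and we are not aware of an earlier Lipschitz bound for general pairs of laws which is uniform in the load.

Our approach is to differentiate the law of $N$ along mixtures of the two models. The derivative is controlled by the spatial gradient of the transition probabilities of a random walk, summed in absolute value over time. The $n$th term of this sum is $O(1/n)$, so the task is to remove a logarithmic divergence, with a constant that does not depend on the drift or the tails of the walk.

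We do this in Section \ref{sec:walk}. Inequality (\ref{eq:mainGW}) is proved in Section \ref{sec:gw}, and (\ref{eq:main}) in Section \ref{sec:queue}, where the arrivals may also be perturbed. Section \ref{sec:infinite} contains the G/M/1 example. We have not tried to optimise $C$, and we do not know the best dependence on $\E[A^2]$ in (\ref{eq:main}).

\section{A smoothness bound for random walks}\label{sec:walk}

The aim of this section is Theorem \ref{thm:walk}. Let $X$ be a real random variable with characteristic function $\varphi$, and let $W_n$ be the sum of $n$ independent copies of $X$, with $W_0=0$. We assume in this section that, for some $\beta,T\in(0,\infty)$,
\begin{equation}\label{eq:hyp}
|\varphi(\theta)|\leq e^{-\beta\theta^2}\qquad\mbox{for }|\theta|\leq T\,.
\end{equation}
Fix $x\in\mathbb{R}$ and an odd, continuously differentiable function $w:[-T,T]\to\mathbb{R}$ with $|w'|\leq1$, and put
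\begin{equation}\label{eq:J}
J_n=\int_{-T}^Tw(\theta)\varphi(\theta)^ne^{-i\theta x}\,d\theta\,.
\end{equation}
We will take $w(\theta)=\theta$ to treat the derivative of a density, and $w(\theta)=2\sin(\theta/2)$ to treat the difference of a mass function. Since $|w(\theta)|\leq|\theta|$,
\begin{equation}\label{eq:trivial}
|J_n|\leq\min\left\{T^2,\frac{1}{\beta n}\right\}\,.
\end{equation}
Replacing $X$, $x$, $T$ and $w(\theta)$ by $X/\sqrt\beta$, $x/\sqrt\beta$, $T\sqrt\beta$ and $\sqrt\beta\,w(\theta/\sqrt\beta)$ multiplies $J_n$ by $\beta$ and reduces us to the case $\beta=1$. We will often use the fact that $\sum1/n\leq1+\log b$ when $n$ ranges over the positive integers in an interval $[a,ab]$.

We begin with finite variance. The treatment of the imaginary part below is familiar from the Fourier analysis of the potential kernel, for which see \cite{spitzer64}. The point for us is that the bound does not depend on $x$ or on the drift.

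\begin{lemma}\label{lem:var}
If $\Var(X)\leq B\beta$ for some $B\geq1$, then $\sum_{n\geq1}|J_n|\leq CB/\beta$.
\end{lemma}
\begin{proof}
Take $\beta=1$. By (\ref{eq:trivial}) we need only consider $n\geq2$. Let $\mu=\E X$, let $\psi$ be the characteristic function of $Y=X-\mu$, and put $u_n=x-n\mu$ and $y_n=|u_n|/\sqrt n$. As $w$ is odd,
\[
J_n=\int_{-T}^Tw(\theta)\psi(\theta)^ne^{-i\theta u_n}\,d\theta=i\int_{-T}^Tw(\theta)\im\left(\psi(\theta)^ne^{-i\theta u_n}\right)d\theta\,.
\]
Repeated use of $|\im(ab)|\leq|a||\im b|+|b||\im a|$ bounds the modulus of this imaginary part by $|\psi|^n|\theta u_n|+n|\psi|^{n-1}|\im\psi|$. Hence
\begin{equation}\label{eq:near}
|J_n|\leq\frac{Cy_n}{n}+e_n\,,\qquad e_n=\int_{\mathbb{R}}n|\theta||\im\psi(\theta)|e^{-n\theta^2/2}\,d\theta\,.
\end{equation}
Since $\sum_nne^{-n\theta^2/2}\leq4\theta^{-4}$ and $\E Y=0$,
\[
\sum_ne_n\leq4\,\E\int_{\mathbb{R}}\frac{|\sin(\theta Y)-\theta Y|}{|\theta|^3}\,d\theta=4\,\E[Y^2]\int_{\mathbb{R}}\frac{|\sin t-t|}{|t|^3}\,dt\leq CB\,.
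\]
On the other hand $|\psi'(\theta)|\leq B|\theta|$, so integration by parts gives
\begin{equation}\label{eq:far}
|u_nJ_n|\leq2Te^{-nT^2}+\int_{\mathbb{R}}(1+nB\theta^2)e^{-n\theta^2/2}\,d\theta\leq\frac{CB}{\sqrt n}\,.
\end{equation}
Write $\rho(y)=\min\{y,1/y\}$, with $\rho(0)=0$. By (\ref{eq:near}) and (\ref{eq:far}), $|J_n|\leq e_n+CB\rho(y_n)/n$, and it remains to show that $\sum_n\rho(y_n)/n\leq C$.

This is trivial if $x=\mu=0$. Otherwise, those $n$ for which $|x|/\sqrt n$ and $|\mu|\sqrt n$ are within a factor of 2 of each other lie in an interval $[a,4a]$, and contribute at most $1+\log4$. For every other $n$, $y_n$ is within a factor of 2 of the larger of these two numbers, so that
\[
\rho(y_n)\leq2\rho(|x|/\sqrt n)+2\rho(|\mu|\sqrt n)\,.
\]
For any $c>0$, splitting the sum at $n=c^{-2}$ shows that $\sum_n\rho(c\sqrt n)/n\leq5$. As $\rho(c/\sqrt n)=\rho(\sqrt n/c)$, this completes the proof.
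\end{proof}

To remove the dependence on the variance, let $m$ be a median of $X$ and define
\[
K(r)=\E\min\{(X-m)^2,r^2\}\,,\qquad0\leq r\leq\infty\,.
\]
This function is continuous and non-decreasing, with $K(r)\leq r^2$. We will group the times $n$ according to the size of $K(\sqrt n)$. When this is large the walk is spread out, and we gain a factor in (\ref{eq:trivial}). When it stays nearly constant over a long range of times, the walk is close to one to which Lemma \ref{lem:var} applies. The next two lemmas make these statements precise. In their proofs, a tilde denotes an independent copy.

\begin{lemma}\label{lem:spread}
If $\beta=1$, then $|J_n|\leq Cn^{-1}K(\sqrt n)^{-1/2}$ for all $n\geq1$.
\end{lemma}
\begin{proof}
For $n\leq3$ this follows from (\ref{eq:trivial}), since $K(\sqrt n)\leq3$. Otherwise let $j=\lfloor n/4\rfloor$. On $[-T,T]$ we have $|\varphi|^n\leq e^{-n\theta^2/2}|\varphi|^{2j}$, and $|\theta|e^{-n\theta^2/4}\leq n^{-1/2}$. Thus
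\[
|J_n|\leq\frac{1}{\sqrt n}\int_{\mathbb{R}}e^{-n\theta^2/4}|\varphi(\theta)|^{2j}\,d\theta=\frac{2\sqrt\pi}{n}\,\E e^{-(W_j-\widetilde W_j)^2/n}\leq\frac Cn\,Q_j(\sqrt n)\,,
\]
where $Q_j(r)=\sup_y\Prob(y\leq W_j\leq y+r)$. Esseen's concentration inequality \cite{esseen68} states that, for all $r>0$,
\[
Q_j(r)\leq Cr\left(j\,\E\min\{(X-\widetilde X)^2,r^2\}\right)^{-1/2}\,.
\]
Given $X$, the median $m$ lies (weakly) between $X$ and $\widetilde X$ with probability at least $1/2$. The last expectation is therefore at least $K(r)/2$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:level}
Let $\beta=1$, $k\geq1$ and $0<r<R\leq\infty$. If $K(r)=k$ and $K(R)\leq2k$, then
\[
\sum_{r^2\leq n<R^2}|J_n|\leq\frac{C(1+\log k)}{\sqrt k}\,.
\]
\end{lemma}
\begin{proof}
Note that $r^2\geq k\geq1$. By Lemma \ref{lem:spread}, each term is at most $C/(n\sqrt k)$. This gives the required bound for the terms with $n<16kr^2$ or $n>R^2/k$. We show that the remaining terms, those with
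\begin{equation}\label{eq:middle}
16kr^2\leq n\leq R^2/k\,,
\end{equation}
sum to at most $C/k$. We may assume that there are such terms, so that $R\geq4r$.

Let $\widehat X$ be the point of $[m-R,m+R]$ nearest to $X$, with $\widehat X=X$ if $R=\infty$, and let $\widehat\varphi$ be its characteristic function. Then
\begin{equation}\label{eq:clip}
\Var(\widehat X)\leq2k\,,\qquad|\varphi-\widehat\varphi|\leq2\Prob(|X-m|>R)\leq4k/R^2\,.
\end{equation}
The event $H=\{|X-m|\leq4r\}$ satisfies
\[
\Prob(H^c)\leq\frac{K(4r)}{16r^2}\leq\frac{k}{8r^2}\leq\frac18\,,\qquad\E[(X-m)^2;H]\geq k-r^2\Prob(H^c)\geq\frac{7k}{8}\,.
\]
Given $X$, with probability at least $3/8$ we have both that $|\widetilde X-m|\leq4r$ and that $m$ lies between $X$ and $\widetilde X$. Since $1-\cos t\geq t^2/3$ for $|t|\leq2$, it follows that for $|\theta|\leq1/(4r)$,
\[
1-|\varphi(\theta)|^2=\E[1-\cos(\theta(X-\widetilde X))]\geq\frac{\theta^2}{3}\cdot\frac38\cdot\frac{7k}{8}\geq\frac{k\theta^2}{10}\,.
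\]
The same argument applies to $\widehat X$, which equals $X$ on $H$. Hence
\begin{equation}\label{eq:better}
\max\{|\varphi(\theta)|,|\widehat\varphi(\theta)|\}\leq e^{-k\theta^2/20}\qquad\mbox{for }|\theta|\leq1/(4r)\,.
\end{equation}

Define $\widehat J_n$ by (\ref{eq:J}) with $\widehat\varphi$ in place of $\varphi$ and $\min\{T,1/(4r)\}$ in place of $T$. Lemma \ref{lem:var}, applied with $k/20$ in place of $\beta$ and with $B=40$, gives $\sum_n|\widehat J_n|\leq C/k$. For $n\geq2$, (\ref{eq:hyp}), (\ref{eq:clip}) and (\ref{eq:better}) give
\[
|J_n-\widehat J_n|\leq\int_{|\theta|>1/(4r)}|\theta|e^{-n\theta^2}\,d\theta+\frac{4kn}{R^2}\int_{\mathbb{R}}|\theta|e^{-(n-1)k\theta^2/20}\,d\theta\leq\frac{16r^2}{n^2}+\frac{160}{R^2}\,,
\]
where the last term is absent if $R=\infty$. The sum of the right-hand side over the range (\ref{eq:middle}) is at most $C/k$.
\end{proof}

Summing over dyadic values of $k$ now gives the following.

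\begin{theorem}\label{thm:walk}
For any real random variable $X$ satisfying (\ref{eq:hyp}), and any $x$ and $w$ as in (\ref{eq:J}),
\[
\sum_{n=1}^\infty|J_n|\leq\frac C\beta\,.
\]
\end{theorem}
\begin{proof}
Take $\beta=1$ and let $\theta_0=\min\{T,1\}$. Since $1-\cos t\leq\frac12\min\{t^2,4\}$,
\[
\frac{\theta_0^2}{2}\leq1-e^{-\theta_0^2}\leq1-|\varphi(\theta_0)|\leq\E[1-\cos(\theta_0(X-m))]\leq\frac{\theta_0^2}{2}K(2/\theta_0)\,.
\]
Let $r_l=\inf\{r:K(r)\geq2^l\}$ for $l\geq0$, with $\inf\emptyset=\infty$. We have just shown that $r_0\leq2/\theta_0$. By (\ref{eq:trivial}) we have $|J_n|\leq\theta_0^2$, so the terms with $n<r_0^2$ contribute at most 4. Whenever $r_l<\infty$, Lemma \ref{lem:level} applies with $k=2^l$, $r=r_l$ and $R=r_{l+1}$. As $r_l^2\geq2^l$, these ranges cover all remaining $n$, and their total contribution is at most $C\sum_{l\geq0}(1+l)2^{-l/2}$.
\end{proof}

\section{Total progeny of a Galton--Watson process}\label{sec:gw}

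From now on, $N$ and $N'$ take values in $\{1,2,\ldots\}\cup\{\infty\}$. Their masses at infinity differ by no more than the sum of the other differences, so
\begin{equation}\label{eq:tv}
d_{TV}(N,N')=\sup_B|\Prob(N\in B)-\Prob(N'\in B)|\leq\sum_{1\leq n<\infty}|\Prob(N=n)-\Prob(N'=n)|\,.
\end{equation}
For any integer-valued $X$, define $\kappa(X)$ as in (\ref{eq:mainGW}). Equivalently, $\kappa(X)=1-d_{TV}(X,X+1)$.

\begin{lemma}\label{lem:lattice}
If $X$ is integer-valued and $\kappa=\kappa(X)>0$, then for all integers $j$ and $j'$,
\[
\sum_{n=0}^\infty|\Prob(W_n=j)-\Prob(W_n=j')|\leq\frac{C|j-j'|}{\kappa}\,.
\]
\end{lemma}
\begin{proof}
We extract a Bernoulli part from $X$, as in \cite{mcdonald79}. With $q_l=\min\{\Prob(X=l),\Prob(X=l+1)\}$, the law of $X$ dominates the measure $\frac12\sum_lq_l(\delta_l+\delta_{l+1})$, which has mass $\kappa$. Hence, for $|\theta|\leq\pi$,
\[
|\varphi(\theta)|\leq1-\kappa+\kappa\cos(\theta/2)\leq e^{-\kappa\theta^2/\pi^2}\,.
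\]
It suffices to take $j'=j+1$. The term $n=0$ is at most $1\leq1/\kappa$, and Theorem \ref{thm:walk} bounds the sum of the others, because
\[
\Prob(W_n=j)-\Prob(W_n=j+1)=\frac{i}{2\pi}\int_{-\pi}^\pi2\sin(\theta/2)\varphi(\theta)^ne^{-i\theta(j+1/2)}\,d\theta\,.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:gw}
Let $N$ and $N'$ be the total progenies of Galton--Watson processes started from one individual, with offspring distributed as $\nu$ and $\nu'$. If $\kappa(\nu)>0$, then
\[
d_{TV}(N,N')\leq\frac{C}{\kappa(\nu)}\,d_W(\nu,\nu')\,.
\]
\end{theorem}
\begin{proof}
Write $\kappa=\kappa(\nu)$ and $\delta=d_W(\nu,\nu')$. We may assume that $\delta\leq\kappa/4$, as otherwise the result holds with $C=4$. For $t\in[0,1]$, let $\nu_t$ have the mixture of the laws of $\nu$ and $\nu'$ with weights $1-t$ and $t$. On the integers $d_{TV}\leq d_W$, so $\kappa(\nu_t)\geq\kappa-2\delta\geq\kappa/2$.

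Let $\Prob_t$ refer to the process with offspring $\nu_t$ and to the walk with steps $\nu_t-1$. The Otter--Dwass formula \cite{dwass69}, valid for every offspring law, is $\Prob_t(N=n)=n^{-1}\Prob_t(W_n=-1)$. This is a polynomial in $t$. Differentiating the $n$-fold convolution gives
\[
\frac{d}{dt}\Prob_t(N=n)=\sum_{j,j'}\Prob(\nu=j,\nu'=j')\left[\Prob_t(W_{n-1}=-j')-\Prob_t(W_{n-1}=-j)\right]
\]
for any coupling of $\nu$ and $\nu'$. Choose one with $\E|\nu-\nu'|=\delta$. Lemma \ref{lem:lattice} then shows that $\sum_n|\frac{d}{dt}\Prob_t(N=n)|\leq C\delta/\kappa$. Integrate over $t$ and use (\ref{eq:tv}).
\end{proof}

In particular, for every offspring law and every $\lambda>0$,
\[
d_{TV}(N,\mbox{Borel}(\lambda))\leq C\,d_W(\nu,\mbox{Po}(\lambda))\,,
\]
where the Borel distribution has an atom at infinity if $\lambda>1$. For $\lambda<1/2$ this follows from (\ref{eq:old}). For $\lambda\geq1/2$ it follows from Theorem \ref{thm:gw}, since convolution cannot decrease $\kappa$ and $\kappa(\mbox{Po}(1/2))=1-e^{-1/2}$.

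\begin{remark}
Three examples show that the form of Theorem \ref{thm:gw} is the right one.

(i) The factor $1/\kappa$ has the best possible order. If $\Prob(\nu=0)=1-\Prob(\nu=1)=\kappa\leq1/2$ and $\nu'\equiv1$, then $\kappa(\nu)=d_W(\nu,\nu')=\kappa$ and $d_{TV}(N,N')=1$.

(ii) Lipschitz continuity can fail when $\kappa(\nu)=0$. Let $\nu$ be uniform on $\{0,2\}$, so that $N$ is odd. Let $\nu'$ equal 1 with probability $\delta$ and $\nu$ otherwise, so that $d_W(\nu,\nu')=\delta$. The number $u=\E[(-1)^{N'}]$ solves $u=-\E[u^{\nu'}]$, that is, $(1-\delta)(1+u)^2=-4\delta u$. Hence $N'$ is even with probability $(1+u)/2\sim\sqrt\delta$ as $\delta\to0$.

(iii) We cannot replace $d_W$ by $d_{TV}$. Let $\nu\sim\mbox{Po}(1)$, and let $\nu'$ equal $L$ with probability $\delta$ and $\nu$ otherwise. As $L\to\infty$, $\Prob(N'=\infty)$ tends to the root $y\in(0,1)$ of $1-y=(1-\delta)e^{-y}$, and $y\sim\sqrt{2\delta}$ as $\delta\to0$.
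\end{remark}

\section{Customers served in a GI/G/1 busy period}\label{sec:queue}

Consider a single-server queue with IID interarrival times distributed as $A$ and, independently, IID service times distributed as $S$. Let $W_n$ be the random walk with steps distributed as $X=S-A$. The number served in a busy period is
\[
N=\inf\{n\geq1:W_n\leq0\}\,,
\]
and on $\{N<\infty\}$ the following idle period has length $-W_N$; see Chapter X of \cite{asmussen03}. We allow $S$ to be any non-negative random variable, and assume that
\begin{equation}\label{eq:A}
A\mbox{ has a density }a\leq M\,,\qquad\E[A^2]\leq s^2\,.
\end{equation}
Then $2Ms\geq\Prob(A\leq2s)\geq3/4$. We use this lower bound on $Ms$ to absorb lower-order terms without further comment.

The step $X$ has density $f_1(y)=\E a(S-y)\leq M$, so $\int|\varphi|^2\leq2\pi M$ by Plancherel's theorem. For $n\geq2$, let $f_n$ be the continuous density of $W_n$ given by Fourier inversion. We first prove an analogue of Lemma \ref{lem:lattice}.

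\begin{lemma}\label{lem:density}
For all $x,y\in\mathbb{R}$,
\[
\sum_{n=1}^\infty|f_n(x)-f_n(y)|\leq C\left(M^2|x-y|+M^3s^2\right).
\]
\end{lemma}
\begin{proof}
We need a version of an inequality of Statulevi\v{c}ius \cite{stat65}, whose proof is short. For $\theta\neq0$, let $\alpha$ be an argument of $\E e^{i\theta A}$, and put
\[
\varepsilon=\frac{|\theta|}{16M(1+s|\theta|)}\leq\frac16\,.
\]
The set of $u\in[0,2s]$ for which $\theta u-\alpha$ is within $\varepsilon$ of $2\pi\mathbb{Z}$ is covered by at most $2(1+s|\theta|)$ intervals of length $2\varepsilon/|\theta|$. So $A$ lies in this set with probability at most $1/4$, and in the rest of $[0,2s]$ with probability at least $1/2$. Therefore
\[
1-|\varphi(\theta)|\geq1-|\E e^{i\theta A}|=\E[1-\cos(\theta A-\alpha)]\geq\varepsilon^2/6\,.
\]
It follows that (\ref{eq:hyp}) holds with $T=1/s$ and $\beta=1/(CM^2)$, and that $1-|\varphi(\theta)|\geq1/(CM^2s^2)$ for $|\theta|>1/s$.

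For $n\geq2$, split the inversion integral for $f_n$ at $|\theta|=1/s$. By Theorem \ref{thm:walk} with $w(\theta)=\theta$, the derivatives of the inner parts have absolute sum at most $CM^2$ at every point. These parts therefore contribute at most $CM^2|x-y|$. The outer parts contribute at most
\[
\frac1\pi\int_{|\theta|>1/s}\frac{|\varphi(\theta)|^2}{1-|\varphi(\theta)|}\,d\theta\leq CM^3s^2\,.
\]
Finally, the term $n=1$ is at most $M$.
\end{proof}

Next we need two bounds on the walk up to time $N$ which are uniform in $S$. Let $g_n$ be a density of the measure $\Prob(W_n\in\cdot\,,N\geq n)$.

\begin{lemma}\label{lem:idle}
We have $\E[-W_N;N<\infty]\leq CMs^2$, and $\sum_{n\geq1}g_n(y)\leq CM^2s$ for almost every $y$.
\end{lemma}
\begin{proof}
Let $U=\sum_{n\geq0}\Prob(W_n\in\cdot\,,N>n)$, a measure on $[0,\infty)$, and let $h=1/(4M)$. We claim that
\begin{equation}\label{eq:U}
U([x,x+h])\leq4\qquad\mbox{for all }x\in\mathbb{R}\,.
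\end{equation}
By duality (Section XII.2 of \cite{feller71}), $U$ is the renewal measure of the strict ascending ladder heights, which may be defective. It is therefore enough to take $x=0$. Since $\Prob(|X|\leq h)\leq1/2$, at least one of $\Prob(X>h)$ and $\Prob(X<-h)$ is at least $1/4$. In the first case, each ladder point in $[0,h]$ is the last one in that interval with probability at least $1/4$. In the second case, each visit to $[0,h]$ before time $N$ is the last such visit with probability at least $1/4$. In both cases (\ref{eq:U}) follows.

Thus $U([0,y])\leq4(1+4My)$. Conditioning on the position before the final step,
\[
\E[-W_N;N<\infty]=\int\E(A-S-x)_+\,U(dx)\leq\E\int_0^AU([0,y])\,dy\leq4s+8Ms^2\,,
\]
which proves the first assertion.

For the second, $g_1=f_1\leq M$, while $\{N\geq n\}\subseteq\{N>n-2\}$ for $n\geq2$. So, for almost every $y$,
\[
\sum_{n\geq2}g_n(y)\leq\int f_2(y-x)\,U(dx)=\E\int(a*a)(x+S_1+S_2-y)\,U(dx)\,,
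\]
where $S_1$ and $S_2$ are independent copies of $S$. The function $(a*a)(u)$ vanishes for $u<0$ and is at most $2M\Prob(A\geq u/2)$ for $u\geq0$. By (\ref{eq:U}), the last integral is at most $8M\sum_{j\geq0}\Prob(A\geq jh/2)\leq8M(1+8Ms)$.
\end{proof}

Write $\|\cdot\|$ for the sum of the absolute values of the coefficients of a power series in $z$, and put
\[
F(z)=\sum_{n\geq1}\Prob(N=n)z^n\,,\qquad G_y(z)=\sum_{n\geq1}f_n(y)z^n\,.
\]
Although $\|G_y\|$ may be infinite, multiplication by $1-F$ produces enough cancellation.

\begin{lemma}\label{lem:cancel}
For almost every $y$, $\|(1-F)G_y\|\leq CM^3s^2$.
\end{lemma}
\begin{proof}
By the strong Markov property at time $N$, for almost every $y$ and all $n\geq1$,
\[
f_n(y)=g_n(y)+\E[f_{n-N}(y-W_N);N<n]\,.
\]
The coefficient of $z^n$ in $(1-F)G_y$ is therefore
\[
g_n(y)+\E[f_{n-N}(y-W_N)-f_{n-N}(y);N<n]\,.
\]
Summing absolute values and applying Lemma \ref{lem:density} conditionally on $(N,W_N)$, we obtain
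\[
\|(1-F)G_y\|\leq\sum_{n\geq1}g_n(y)+CM^2\,\E[-W_N;N<\infty]+CM^3s^2\,.
\]
Now use Lemma \ref{lem:idle}.
\end{proof}

We can now prove our main result. Let $d_K(A,A')=\sup_u|\Prob(A\leq u)-\Prob(A'\leq u)|$.

\begin{theorem}\label{thm:queue}
Let $N$ and $N'$ be the numbers served in a busy period of two GI/G/1 queues, with interarrival times $A$ and $A'$ both satisfying (\ref{eq:A}), and with arbitrary service times $S$ and $S'$. Then
\[
d_{TV}(N,N')\leq CM^3s^2\left[d_W(S,S')+d_W(A,A')\right]+2d_K(A,A')\,.
\]
\end{theorem}
\begin{proof}
We may assume that $d_W(S,S')<\infty$. For $t\in[0,1]$, let $A_t$ have the mixture of the laws of $A$ and $A'$ with weights $1-t$ and $t$, and define $S_t$ likewise, independently of $A_t$. Then $A_t$ satisfies (\ref{eq:A}). We use a subscript $t$ for the queue driven by $A_t$ and $S_t$. Put
\[
D_t(y)=\frac{\partial}{\partial t}\Prob(S_t-A_t\leq y)=\E H_1(y+A_t)+\E H_2(S_t-y)\,,
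\]
where $H_1(u)=\Prob(S'\leq u)-\Prob(S\leq u)$ and $H_2(u)=\Prob(A'\geq u)-\Prob(A\geq u)$. Then
\begin{equation}\label{eq:D}
\int_{\mathbb{R}}|D_t(y)|\,dy\leq d_W(S,S')+d_W(A,A')\,,\quad|D_t(0)|\leq Md_W(S,S')+d_K(A,A')\,.
\end{equation}

The Sparre Andersen identity (Section XII.7 of \cite{feller71}) states that
\[
1-F_t(z)=\exp\left\{-\sum_{n\geq1}\frac{z^n}{n}\Prob_t(W_n\leq0)\right\}.
\]
The coefficients on both sides are polynomials in $t$, so we may differentiate this as an identity of formal power series. Since $\frac{\partial}{\partial t}\Prob_t(W_n\leq0)=n\,\E_tD_t(-W_{n-1})$, we get
\[
\frac{\partial F_t}{\partial t}=z(1-F_t)\left(D_t(0)+\int_{\mathbb{R}}D_t(-y)G_{t,y}\,dy\right).
\]
By Lemma \ref{lem:cancel} and the bound $\|1-F_t\|\leq2$,
\[
\left\|\frac{\partial F_t}{\partial t}\right\|\leq2|D_t(0)|+CM^3s^2\int_{\mathbb{R}}|D_t(y)|\,dy\,.
\]
Integrating over $t$, and using (\ref{eq:D}) and (\ref{eq:tv}), completes the proof.
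\end{proof}

\begin{corollary}\label{cor:queue}
(a) Fix an interarrival law with $\E[A^2]<\infty$. The map from the law of $S$ to the law of $N$ is Lipschitz from $d_W$ to $d_{TV}$ if and only if $A$ has a bounded density.

(b) For any two M/G/1 queues, with arrival rates $\lambda,\lambda'>0$ and service times $S,S'$,
\[
d_{TV}(N,N')\leq C\,d_W(\lambda S,\lambda'S')\,.
\]
\end{corollary}
\begin{proof}
Sufficiency in (a) is Theorem \ref{thm:queue} with $A'=A$. For necessity, take $S\equiv u$. Then $\Prob(N=1)=\Prob(A\geq u)$, which must be Lipschitz in $u\geq0$. For (b), rescale time in each queue so that its arrival rate is 1. This does not change the number served, and (\ref{eq:A}) then holds with $M=1$ and $s^2=2$.
\end{proof}

\begin{remark}
Two consequences of (b) hold at every load. Capping all service times at a level $L$ changes the law of $N$ by at most $C\lambda\E(S-L)_+$ in total variation. If $\lambda$ is known and the law of $S$ is replaced by the empirical law of $k$ independent observations, the expected total variation error is at most
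\[
\frac{C\lambda}{\sqrt k}\int_0^\infty\sqrt{\Prob(S\leq u)\Prob(S>u)}\,du\,,
\]
by the Cauchy--Schwarz inequality. When this integral is finite, the whole law of $N$ can thus be estimated at rate $k^{-1/2}$, even if the sample is too small to reveal whether the queue is stable.
\end{remark}

\section{Interarrival times with infinite variance}\label{sec:infinite}

Theorem \ref{thm:queue} needs no moments of the service times, but two moments of the interarrival times. We now show that this asymmetry is real. Recall that exponential laws with means $\tau$ and $\tau_0$ are at Wasserstein distance $|\tau-\tau_0|$.

\begin{theorem}\label{thm:infinite}
Let $\Phi:[0,\infty)\to[0,\infty)$ be non-decreasing, with $\Phi(x)=o(x^2)$ as $x\to\infty$. There is an interarrival time $A$, with density at most 1, finite mean $\tau_0$ and $\E\Phi(A)<\infty$, for which the following holds. If $N_\tau$ is the number served in a busy period when service times are exponential with mean $\tau$, then
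\[
\lim_{\tau\to\tau_0}\frac{d_{TV}(N_\tau,N_{\tau_0})}{|\tau-\tau_0|}=\infty\,.
\]
\end{theorem}
\begin{proof}
First let $A$ be any interarrival time with mean $\tau_0\in(0,\infty)$. Write $W_n=\tau\Gamma_n-\Sigma_n$, where $\Gamma_n$ is a sum of $n$ independent standard exponential variables and $\Sigma_n=A_1+\cdots+A_n$. Let $\overline W_n=\max_{0\leq j\leq n}W_j$. Kac's formula \cite{kac54} states that $\E[\overline W_n-\overline W_{n-1}]=n^{-1}\E(W_n)_+$. By the lack of memory of the $n$th service time, the left-hand side equals $\tau\Prob(W_n>\overline W_{n-1})$, which by duality is $\tau\Prob(N_\tau>n)$. Differentiating, and noting that $\Gamma_{n+1}$ has the size-biased law of $\Gamma_n$, we find that
\[
\frac{d}{d\tau}\left[\tau\Prob(N_\tau>n)\right]=\frac1n\E[\Gamma_n;\tau\Gamma_n>\Sigma_n]=\Prob(\tau\Gamma_{n+1}>\Sigma_n)\,.
\]
Put $b_n=\Prob(\tau_0\Gamma_{n+1}>\Sigma_n)$. For $n\geq2$, the derivative of $\Prob(N_\tau=n)$ at $\tau_0$ is then $[b_{n-1}-b_n-\Prob(N_{\tau_0}=n)]/\tau_0$. By Fatou's lemma,
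\[
\liminf_{\tau\to\tau_0}\frac{d_{TV}(N_\tau,N_{\tau_0})}{|\tau-\tau_0|}\geq\frac{1}{2\tau_0}\left(\sum_{n\geq2}|b_{n-1}-b_n|-1\right).
\]
It therefore suffices to choose $A$ so that $b_n$ does not converge.

Let $L_0=1$, and choose $L_1,L_2,\ldots$ successively so large that
\[
L_j\geq2^jj!\,L_{j-1}\,,\qquad j!\,\Phi(L_j+1)\leq2^{-j}L_j^2\,.
\]
Put $p_j=j!/L_j^2$ for $j\geq1$, so that $p_jL_j\leq2^{-j}/L_{j-1}$. Let $B$ equal $L_j$ with probability $p_j$ for each $j\geq1$, and 0 otherwise. Let $A=V+B$, where $V$ is uniform on $[0,1]$ and independent of $B$. Then $A$ has density at most 1, and both $\E A$ and $\E\Phi(A)$ are finite.

Fix $c\in(0,1)$, take $n=n_j=\lfloor c/p_j\rfloor$, and let $j\to\infty$. Split each interarrival time into the three pieces $V+B1_{\{B<L_j\}}$, $B1_{\{B=L_j\}}$ and $B1_{\{B>L_j\}}$. Let $Y_1$, $Y_2$ and $Y_3$ be the centred sums of these pieces over the first $n$ interarrival times, so that
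\[
\Sigma_n-\tau_0\Gamma_{n+1}=Y_1+Y_2+Y_3-\tau_0(\Gamma_{n+1}-n)\,.
\]
Since $n\leq L_j^2/j!$, we have
\[
\E[Y_1^2]\leq n\Big(1+\sum_{1\leq l<j}l!\Big)=O(L_j^2/j)\,,\qquad\E|Y_3|\leq2n\sum_{l>j}p_lL_l\leq2^{1-j}L_j\,,
\]
and $\E[(\Gamma_{n+1}-n)^2]=n+2=o(L_j^2)$. Finally, $Y_2/L_j$ is a centred binomial variable with parameters $n$ and $p_j$, and $np_j\to c$. Hence $(\Sigma_n-\tau_0\Gamma_{n+1})/L_j$ converges in distribution to $\xi-c$, where $\xi\sim\mbox{Po}(c)$. This limit has no atom at 0, so $b_{n_j}\to\Prob(\xi<c)=e^{-c}$. As $c\in(0,1)$ was arbitrary, $b_n$ does not converge.
\end{proof}

Theorem \ref{thm:infinite} does not assert that Lipschitz continuity fails for every interarrival law of infinite variance. We do not know whether it can hold for laws with very regular tails, such as the Pareto laws of index between 1 and 2.

\end{document}
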